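# A short proof for computing markings of fuzzy minimax nets over the Gödel structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen recently gave an algorithm for computing the greatest correct marking of a finite fuzzy minimax net over the Gödel structure, and verified it by a loop invariant with eleven assertions. We give a short, self-contained proof of his theorem, for the same algorithm and with the same bounds. It reads the keys of the priority queue as times and needs only one invariant assertion. For a net with $n$ nodes, $m$ positive edges and $l$ distinct fuzzy values, the running time is $O(m+n)$ on sorted input. On unsorted input it is $O(m+n+l\log l)$, provided that, as in the original analysis, the bucket of a value can be accessed in constant time. We also recover his bound for computing the greatest fuzzy directed simulation between finite fuzzy graphs over a fixed signature.

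**Keywords:** fuzzy minimax nets, Gödel structure, greatest correct marking, fuzzy directed simulation

## 1. Introduction

A fuzzy minimax net is a weighted bipartite graph that encodes a system of inequalities between truth values, one unknown for each node. The solutions are called correct markings. Nguyen, Micić and Stanimirović [10] introduced these nets and reduced the computation of greatest fuzzy simulations and bisimulations to that of a greatest correct marking. Nguyen [9] did the same for fuzzy directed simulations.

For finite nets over the Gödel structure, Nguyen [8, Theorem 3.3] showed that a priority-queue algorithm finds the greatest correct marking, in linear time once the input is sorted. His proof is the only earlier one that we know of. It rests on an invariant with eleven assertions, checked for four kinds of iteration [8, Lemma 3.2]. These assertions describe the flags, the counters, the queue, the partially evaluated meets and joins, and the relation of the current marking to an arbitrary correct one.

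In this work, we prove the theorem without describing any partially evaluated meet or join. Call the key extracted in an iteration its *time*. We show that time never decreases and that the value returned for a node is the time of its first extraction. The theorem then follows from three remarks.

- The first of several events happens at the minimum of their times, and the last at the maximum. This makes the output a correct marking.
- The value of each node is forced by objects extracted before it. This makes the output the greatest one.
- New entries always carry the current time. As already noted in [8], this lets the queue be kept as a stack.

The algorithm and the statements of the theorems are due to Nguyen. Our contribution is the proof, which uses no result from elsewhere. Its ideas have well-known precedents, which are credited in Section 5.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the theorem. Section 4 derives the application to directed simulations. Sections 5 and 6 contain related work and conclusions.

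## 2. Preliminaries

The definitions in this section follow [8, 10].

### 2.1. Fuzzy sets and operators

A *fuzzy subset* of $X$ is a map $X\to[0,1]$, and such maps are ordered pointwise. The *Gödel structure* is $[0,1]$ with the operations

$$a\wedge b=\min(a,b),\qquad a\vee b=\max(a,b),\qquad (a\Rightarrow b)=\begin{cases}b&\text{if }a>b,\\ 1&\text{otherwise.}\end{cases}$$

An empty meet is $1$ and an empty join is $0$. The value $a\Rightarrow b$ is at least $b$ and is non-decreasing in $b$. Moreover, $c\le(a\Rightarrow b)$ iff $c\wedge a\le b$.

### 2.2. Fuzzy minimax nets

A finite *minimax net* $\mathcal N=\langle V_{min},V_{max},E,L\rangle$ consists of

- disjoint finite sets $V_{min}$ of *min-nodes* and $V_{max}$ of *max-nodes*,
- edge weights $E:(V_{min}\times V_{max})\cup(V_{max}\times V_{min})\to[0,1]$,
- *marking limits* $L:V_{min}\to[0,1]$.

An edge is *positive* if its weight is. We write $\mathit{Succ}(v)$ and $\mathit{Pred}(v)$ for the successors and predecessors of $v$ along positive edges. Nets are given by adjacency lists, and comparing two values takes constant time.

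A *marking* is a fuzzy subset $M$ of $V_{min}\cup V_{max}$. It is *correct* if

$$M(x)\le L(x)\wedge\bigwedge_{y\in V_{max}}\big(E(y,x)\Rightarrow M(y)\big)\qquad\text{for all }x\in V_{min},\tag{1}$$

$$M(y)\le\bigvee_{x\in V_{min}}\big(E(x,y)\wedge M(x)\big)\qquad\text{for all }y\in V_{max}.\tag{2}$$

It is *stable* if all these inequalities are equalities. We do not assume that a greatest correct marking exists, since the proof will show it.

## 3. Computing the greatest correct marking of a minimax net

Let $A$ be the set of positive edges from $V_{min}$ to $V_{max}$. An *object* is a node or a member of $A$. The priority queue $Q$ holds *entries*, each consisting of an object and a key. One object may have several entries.

Algorithm 1 is Algorithm 1 of [8], with a block that occurs there twice written as the procedure Close.

**Algorithm 1** (Nguyen [8]). Computing the greatest correct marking.

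```
 1  Q := the empty priority queue
 2  foreach x ∈ Vmin: M(x) := L(x); x.done := false; insert x with key M(x)
 3  foreach y ∈ Vmax: M(y) := 0; y.count := |Pred(y)|
 4      if y.count = 0: insert y with key M(y)
 5  foreach e ∈ A: e.done := false; insert e with key E(e)
 6  while Q is not empty:
 7      extract an entry with the least key, and let o be its object
 8      if o ∈ Vmax:
 9          foreach x ∈ Succ(o) with ¬x.done and E(o,x) > M(o):
10              M(x) := M(o); insert x with key M(x)
11      else if o ∈ Vmin and ¬o.done:
12          foreach y ∈ Succ(o): Close(⟨o,y⟩, M(o))
13          o.done := true
14      else if o ∈ A: Close(o, E(o))
15  return M

    procedure Close(⟨x,y⟩, a):
16      if ¬⟨x,y⟩.done:
17          M(y) := a; ⟨x,y⟩.done := true; y.count := y.count − 1
18          if y.count = 0: insert y with key M(y)
```

The *time* of an iteration of the main loop is the key extracted in it. An edge is *closed* when line 17 is executed for it. We record two observations about the flags and counters.

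- An edge is closed at most once. So a max-node is inserted at most once, namely when it has no unclosed incoming edge left. A min-node is flagged as done at its first extraction. Hence only the first extraction of an object has any effect, and the value of a node never changes after it.
- Line 10 is therefore executed at most once for each positive edge outside $A$. With $n$ nodes and $m$ positive edges, there are at most $m+n$ insertions in all, so the loop terminates. By then all min-nodes and all members of $A$ have been extracted. Thus all members of $A$ have been closed, and all max-nodes have been extracted too.

**Example 3.1.** Take min-nodes $x_1,x_2,x_3$ with limits $0.3$, $0.9$, $1$, max-nodes $y_1,y_2$, and the positive edges

$$E(x_1,y_1)=0.8,\quad E(x_2,y_1)=0.5,\quad E(y_1,x_3)=0.9,\quad E(x_3,y_2)=0.7,\quad E(y_2,x_2)=0.4.$$

The objects are first extracted in the following order.

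| object | $x_1$ | $\langle x_2,y_1\rangle$ | $y_1$ | $x_3$ | $y_2$ | $\langle x_3,y_2\rangle$ | $\langle x_1,y_1\rangle$ | $x_2$ |
|---|---|---|---|---|---|---|---|---|
| time | 0.3 | 0.5 | 0.5 | 0.5 | 0.5 | 0.7 | 0.8 | 0.9 |

The returned marking assigns to each node the time shown below it. □

The next lemma says that this is always so.

**Lemma 3.2.** *Every value assigned to $M$ and every key inserted during an iteration equals the time of that iteration. In particular, time never decreases. For each node $v$, the returned value $M(v)$ is both the least key with which $v$ is inserted and the time of its first extraction.*

*Proof.* We use the following invariant, which holds after initialization:

$$\text{if a node }v\text{ has been inserted, then }M(v)\text{ is the least key it has received.}\tag{$*$}$$

Consider an iteration that extracts $o$ for the first time, at time $t$. All entries of $o$ were still in $Q$, so $t$ is the least of their keys. Thus $t=M(o)$ if $o$ is a node, by $(*)$, and $t=E(o)$ if $o$ is an edge. This is the only value that the iteration assigns to $M$ or uses as a key.

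Line 10 preserves $(*)$, because the earlier entries of $x$ are still in $Q$ and so have keys at least $t$. Close preserves $(*)$, because it changes only a node not inserted before and inserts it, if at all, with its current value. All other iterations have no effect. Since the value of a node is final at its first extraction, the lemma follows. □

We can now prove Theorem 3.3 of [8].

**Theorem 3.3.** *Let $\mathcal N$ be a finite minimax net over the Gödel structure with $n$ nodes, $m$ positive edges and $l$ distinct fuzzy values.*

*(a) However ties in $Q$ are broken, Algorithm 1 returns the greatest correct marking of $\mathcal N$.*

*(b) If $V_{min}$ is given sorted by $L$ and $A$ is given sorted by $E$, it can be implemented to run in time $O(m+n)$.*

*(c) On unsorted input it can be implemented to run in time $O(m+n+l\log l)$, provided that the bucket of a value can be accessed in constant time.*

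*Proof.* Let $M$ be the returned marking. For nodes $u$ and $v$, write $u\prec v$ if $u$ is first extracted before $v$ is. By Lemma 3.2, $u\prec v$ implies $M(u)\le M(v)$.

*The marking $M$ is correct.* A min-node $x$ receives the key $L(x)$, and the key $M(y)$ for each max-node $y\prec x$ with $E(y,x)>M(y)$. Its value is the least of these keys, so

$$M(x)=L(x)\wedge\bigwedge_{y\in V_{max},\ y\prec x}\big(E(y,x)\Rightarrow M(y)\big).\tag{3}$$

For the remaining max-nodes $y$ we have $(E(y,x)\Rightarrow M(y))\ge M(y)\ge M(x)$. Hence (1) holds with equality.

An edge $\langle x,y\rangle\in A$ is closed by whichever of $\langle x,y\rangle$ and $x$ is extracted first, that is, at time $E(x,y)\wedge M(x)$. Each closing overwrites $M(y)$ with its time, and the last of these times is the largest. Hence (2) holds with equality. (If $y$ has no predecessor, both sides are $0$.)

*The marking $M$ is the greatest correct one.* Let $M'$ be correct. We show $M'(v)\le M(v)$ by induction along $\prec$.

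For a min-node $x$, this follows from (1) for $M'$, the induction hypothesis and (3), since $\Rightarrow$ is non-decreasing in its second argument.

For a max-node $y$, let $x\in\mathit{Pred}(y)$. The edge $\langle x,y\rangle$ was closed before $y$ was extracted. If it was closed by its own extraction, then $E(x,y)\le M(y)$, as time never decreases. Otherwise $x\prec y$, so $M'(x)\le M(x)\le M(y)$. In both cases $E(x,y)\wedge M'(x)\le M(y)$, and (2) for $M'$ gives $M'(y)\le M(y)$. This proves (a).

*Running time.* Keep $Q$ as a sorted stack with the least key on top. It stays sorted under pushes, because each key inserted by the loop is the key just extracted. There are at most $m+n$ pushes and pops, and each adjacency list is scanned at most once. So the loop takes time $O(m+n)$.

It remains to build the initial stack. In case (b), merge the two sorted lists and put on top the max-nodes without predecessors, whose key is $0$. In case (c), first obtain the sorted lists by distributing $V_{min}$ and $A$ into at most $l$ buckets by value and sorting the buckets. This takes time $O(m+n+l\log l)$. □

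The proof also shows that the greatest correct marking is stable.

**Remark 3.4.** The proviso in (c) holds, for example, when values are given as indices into an unsorted table of the $l$ distinct values. With hashing it holds in expectation. It is used tacitly in the bucketing step of [8], so (c) is the claim proved there.

Some such convention is necessary. On a net without positive edges, the order of extraction sorts the marking limits. Sorting $k$ items with $l$ distinct values by comparisons alone takes $\Omega(k\log l)$ comparisons in the worst case. □

## 4. An application

For completeness, we derive the second result of [8]. The reduction comes from [9, 10] and is not needed for Section 3.

Fix finite sets $\Sigma_V$ of vertex labels and $\Sigma_E$ of edge labels, called the *signature*. A finite *fuzzy graph* $G=\langle W,R,\lambda\rangle$ has a non-empty finite vertex set $W$, a fuzzy subset $\lambda_p$ of $W$ for each $p\in\Sigma_V$, and a fuzzy subset $R_r$ of $W\times W$ for each $r\in\Sigma_E$. Its *positive edges* are the triples $\langle x,r,y\rangle$ with $R_r(x,y)>0$. Let $G'=\langle W',R',\lambda'\rangle$ be a second such graph. After renaming, we may assume that $W\cap W'=\emptyset$.

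**Definition 4.1.** A fuzzy subset $Z$ of $W\times W'$ is a *fuzzy directed simulation* between $G$ and $G'$ if, for all $x,y\in W$, $x',y'\in W'$, $p\in\Sigma_V$ and $r\in\Sigma_E$,

$$Z(x,x')\le\big(\lambda_p(x)\Rightarrow\lambda'_p(x')\big),\tag{4}$$

$$Z(x,x')\wedge R_r(x,y)\le\bigvee_{z'\in W'}\big(R'_r(x',z')\wedge Z(y,z')\big),\tag{5}$$

$$Z(x,x')\wedge R'_r(x',y')\le\bigvee_{z\in W}\big(R_r(x,z)\wedge Z(z,y')\big).\tag{6}$$

The joins are attained, so this agrees with the existential formulation in [8].

**Theorem 4.2** (Nguyen [8]). *Over the Gödel structure and for a fixed signature, the greatest fuzzy directed simulation between finite fuzzy graphs $G$ and $G'$ can be computed in time $O((m+n)n)$, where $n$ and $m$ are their total numbers of vertices and positive edges.*

*Proof.* Form a net whose min-nodes are the pairs $\langle x,x'\rangle\in W\times W'$, with limits $\bigwedge_p(\lambda_p(x)\Rightarrow\lambda'_p(x'))$. It has two kinds of max-nodes.

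- The node $\langle x',y,r\rangle\in W'\times W\times\Sigma_E$ has an edge from each $\langle y,z'\rangle$ with weight $R'_r(x',z')$, and an edge to each $\langle x,x'\rangle$ with weight $R_r(x,y)$.
- The node $\langle x,y',r\rangle\in W\times W'\times\Sigma_E$ has an edge from each $\langle z,y'\rangle$ with weight $R_r(x,z)$, and an edge to each $\langle x,x'\rangle$ with weight $R'_r(x',y')$.

All other weights are $0$.

If the min-nodes are marked by $Z$, then (2) bounds these max-nodes by the right-hand sides of (5) and (6), respectively. Raising a max-node to its bound cannot violate (1). With all max-nodes at their bounds, (1) is equivalent to (4)–(6), since $c\le(a\Rightarrow b)$ iff $c\wedge a\le b$. Thus the fuzzy directed simulations are exactly the restrictions of correct markings to the min-nodes, and the greatest correct marking restricts to the greatest of them.

The net has $O(n^2)$ nodes and $O(mn)$ positive edges, and it can be built in time $O((m+n)n)$. Each of its values is $0$, $1$ or one of the $O(m+n)$ values in the graphs. We rank these values beforehand by a comparison sort, in time $O((m+n)\log n)$, as $m=O(n^2)$. A counting sort by rank then orders the min-nodes and edges in time $O((m+n)n)$, and Theorem 3.3(a, b) applies. □

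## 5. Related work

We first consider fuzzy structures.

- The closest work is [8]. Besides the algorithm and the theorems, it contains an informal comparison of the processed and unprocessed predecessors of a min-node, which is related to our use of (3). Its complexity analysis observes that new keys can be put at the front of the queue. We prove this observation first, in the sharper form of Lemma 3.2, and derive correctness from it.
- The existence and stability of greatest correct markings were established in [10], in greater generality than is needed here.
- Nguyen and Tran [11] gave earlier $O((m+n)n)$ algorithms for fuzzy simulations and bisimulations under the Gödel semantics. These do not use minimax nets.

We now turn to the precedents of our argument.

- Fixing values in non-decreasing order and reasoning by induction along that order goes back to Dijkstra [3]. Knuth [5] extended the method to *superior* functions, which are monotone and at least as large as each argument. Ramalingam and Reps [12] studied this setting further. The present problem belongs to it: once each member of $A$ is made an unknown, the right-hand sides of (1) and (2) are minima of constants, maxima of unknowns and maps $b\mapsto(a\Rightarrow b)$. We do not invoke these results.
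- Reading keys as times is the "alarm clock" explanation of Dijkstra's algorithm [2]. Computing minima and maxima as first and last arrivals is the principle of race logic [6, 7]. The Gödel residuum behaves like its inhibit gate, with $1$ in the role of "never".
- The counters of Algorithm 1 work like those in the linear-time Horn satisfiability algorithm of Dowling and Gallier [4]. Sorting followed by backward propagation is also used to solve deterministic graphical games [1].

## 6. Conclusions

We have reproved Nguyen's theorem on finite minimax nets over the Gödel structure, with the same algorithm, bounds and computational conventions. One invariant identifies the output with extraction times. The stability equations are then read off from the completed run, and one induction gives maximality.

The argument uses the facts that $a\wedge b$ is one of $a$ and $b$, and that $a\Rightarrow b$ is either $b$ or $1$. Their analogues fail for the product and Łukasiewicz structures, about which we make no claim.

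## References

[1] D. Andersson, K. A. Hansen, P. B. Miltersen, T. B. Sørensen. Deterministic graphical games revisited. *Journal of Logic and Computation* 22(2) (2012) 165–178.

[2] S. Dasgupta, C. Papadimitriou, U. Vazirani. *Algorithms*. McGraw-Hill, 2008, Chapter 4.

[3] E. W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik* 1 (1959) 269–271.

[4] W. F. Dowling, J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming* 1(3) (1984) 267–284.

[5] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6(1) (1977) 1–5.

[6] A. Madhavan, M. W. Daniels, M. D. Stiles. Temporal state machines: Using temporal memory to stitch time-based graph computations. arXiv:2009.14243, 2020.

[7] A. Madhavan, T. Sherwood, D. Strukov. Race logic: A hardware acceleration for dynamic programming algorithms. *Proceedings of ISCA*, 2014.

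[8] L. A. Nguyen. Computing markings for fuzzy minimax nets over the Gödel structure. arXiv:2607.15494, 2026.

[9] L. A. Nguyen. Fuzzy directed simulations for fuzzy modal logics over residuated lattices. arXiv:2607.16346, 2026.

[10] L. A. Nguyen, I. Micić, S. Stanimirović. Fuzzy minimax nets. *IEEE Transactions on Fuzzy Systems* 31(8) (2023) 2799–2808.

[11] L. A. Nguyen, D. X. Tran. Computing fuzzy bisimulations for fuzzy structures under the Gödel semantics. *IEEE Transactions on Fuzzy Systems* 29(7) (2021) 1715–1724.

[12] G. Ramalingam, T. Reps. An incremental algorithm for a generalization of the shortest-path problem. *Journal of Algorithms* 21(2) (1996) 267–305.
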